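# Transformers as Optimal Randomness Extractors

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic Transformer that runs a stochastic algorithm in context must take its randomness from the examples. Earlier work obtains a normalized rank, which carries only a few bits. This study determines what is needed to obtain a real number that is close to uniform in total variation, when all that is known about the data is a lower bound $s$ on their fractal dimension. For ReLU attention with rational weights, $L$ data-dependent attention blocks suffice if $3^Ls>1$. If $3^Ls<1$, they fail at every width and context length. At the optimal depth, $21/s$ examples suffice, while $1/s$ are necessary. Each further number costs $1/s$ examples asymptotically, which is also optimal. As an application, one looped Transformer reproduces the law of the entire infinite trajectory of stochastic gradient descent, jointly with its training set, to any prescribed accuracy.

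## 1. Introduction

Transformers can execute gradient descent on the examples in their prompt (von Oswald et al., 2023; Bai et al., 2023), and they can learn randomized algorithms when given a seed (von Oswald et al., 2025). Hataya & Imaizumi (2024) proposed that the examples themselves can supply the seed. Their generator evaluates an empirical distribution function at a held-out point, so it is essentially a rank with about $\log_2N$ bits. Further numbers are pseudo-random, and their conversion into minibatches is assumed.

This paper asks when a fixed Transformer can produce a number whose *whole binary expansion* is close to an infinite sequence of fair coin flips. The data distribution is unknown and may be singular. We assume only that one coordinate has dimension at least $s$ (Definition 1). We show the following.

1. The required number of data-dependent attention blocks is exactly $\lceil\log_3(1/s)\rceil$ when $1/s$ is not a power of three.
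2. The required number of examples is $\Theta(1/s)$ for one number and $(1+o(1))k/s$ for $k$ numbers.
3. Sensitivity to the order of the examples is unnecessary.
4. One such number drives stochastic gradient descent (SGD) for infinitely many steps.

The closest earlier work concerns sums and products. Barak et al. (2006) extract random bits from $\mathrm{poly}(1/s)$ discrete sources of entropy rate $s$ by iterating $ab+c$. Two discrete sources are now known to suffice (Chattopadhyay & Zuckerman, 2019). These extractors depend on the bit length, whereas a fixed Transformer must work at all resolutions at once.

Over the reals, Bourgain (2010) proved Fourier decay for products of independent fractal variables. Orponen, de Saxcé & Shmerkin (2023) showed that any number of factors above $1/s$ suffices, and that this is sharp. The threshold $1/s$ for the *degree* is therefore theirs. Summing their products gives an absolutely continuous output, but the number of *variables* is unspecified at the optimal degree, and is $\exp(O(1/s))$ with their explicit bound. Iterating Theorem 1 below with fresh inputs takes about $s^{-\log_26}$ variables. Expanders in a fixed number of variables are studied by Raz & Zahl (2024) and Pham (2026). To our knowledge, our construction is the first with the optimal order $O(1/s)$ of variables, and it has the optimal attention depth at the same time.

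## 2. Preliminary

### Notation

We write $\Delta(X,Y)=\sup_A|\Pr(X\in A)-\Pr(Y\in A)|$ for the total variation distance. The vector $U_k$ is uniform on $[0,1]^k$ and independent of everything else. Let $\sigma$ be the ReLU, and set
$$\mathrm{clip}(t)=\sigma(t)-\sigma(t-1),\qquad \mathrm{fold}(t)=\mathrm{dist}(t,2\mathbb Z).$$
These functions act on vectors coordinatewise. The Fourier transform is $\hat\lambda(\xi)=\int e^{-2\pi i\xi\cdot x}d\lambda(x)$.

Throughout, $s\in(0,1)$, $K\ge2$ and $\varepsilon\in(0,1/2]$. We denote by $L_s$ the least integer $L$ with $3^Ls>1$, so that $3^{L_s}\le3/s$.

### 2.1. Transformer

We use the architecture of Bai et al. (2023) and Hataya & Imaizumi (2024). A Transformer is a finite composition of attention blocks and feed-forward blocks. They act on tokens $\boldsymbol h_1,\dots,\boldsymbol h_N\in\mathbb R^D$ by
$$\boldsymbol h_j\mapsto \boldsymbol h_j+\frac1N\sum_{\text{heads}}\sum_{i=1}^N\sigma(\langle \boldsymbol Q\boldsymbol h_i,\boldsymbol K\boldsymbol h_j\rangle)\,\boldsymbol V\boldsymbol h_i,\qquad \boldsymbol h_j\mapsto \boldsymbol h_j+\boldsymbol W_2\,\sigma(\boldsymbol W_1\boldsymbol h_j).$$
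The output is a designated set of coordinates of the last token.

A Transformer is *rational* if all its weights are rational, as floating-point weights are. An attention block is *static* if its scores $\langle \boldsymbol Q\boldsymbol h_i,\boldsymbol K\boldsymbol h_j\rangle$ do not depend on the examples. Otherwise it is *active*.

### 2.2. In-context Learning

The examples $(\boldsymbol x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le N$, are drawn independently from an unknown law $P$. They are encoded as $\boldsymbol h_i=[\boldsymbol x_i,y_i,1,i,\boldsymbol 0]$. We omit the query token, which plays no role here. Let $\mathcal D_n$ denote the first $n$ examples. As in Hataya & Imaizumi (2024), randomness is taken from the first coordinates $z_i=x_{i,1}$.

**Definition 1** (Dimension at Least $s$). A probability measure $\mu$ is *$(s,K)$-Frostman* if $\mu(B(x,r))\le Kr^s$ for every ball. Let $\mathcal F(s,K)$ be the set of such measures on $[-1,1]$. Let $\mathcal P(s,K)$ be the set of laws $P$ under which the law of $z_1$ belongs to $\mathcal F(s,K)$.

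This covers bounded densities and also singular laws such as Cantor measures. We use the same terminology for exponents $s\ge1$. Note that $\mathcal F(s,K)\subset\mathcal F(h,K)$ for $h\le s$.

### 2.3. A Projection Theorem

Our main external tool is a consequence of the radial projection theorem of Orponen, Shmerkin & Wang (2024).

**Theorem 1** (Proposition 3.7 of Orponen & Shmerkin (2023), as stated in Proposition 3.6 of Orponen, de Saxcé & Shmerkin (2023)). *Let $\alpha,\beta\in(0,1]$ and $0\le t<\min\{\alpha+\beta,1\}$. There are $\eta,\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$. Let $\mu_1,\mu_2\in\mathcal F(\alpha,\delta^{-\eta})$ and $\nu_1,\nu_2\in\mathcal F(\beta,\delta^{-\eta})$, and let $\rho$ be $(\alpha+\beta,\delta^{-\eta})$-Frostman on $[-1,1]^2$. For all $(a_1,a_2,b_1,b_2)$ outside a set of $\mu_1\times\mu_2\times\nu_1\times\nu_2$-measure at most $\delta^\eta$, and all $G$ with $\rho(G)\ge\delta^\eta$, at least $\delta^{-t}$ balls of radius $\delta$ are needed to cover*
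$$\{(b_1-b_2)a+(a_1-a_2)b:(a,b)\in G\}.$$

## 3. In-context Random Number Generation

### 3.1. The Optimal Depth and Number of Examples

We first give the generator.

**Theorem 2** (Generating Uniform Numbers). *Let $k\ge1$ and $N\ge(2k+5)3^{L_s}$. For all $K$ and $\varepsilon$, there is a rational Transformer whose output $\boldsymbol u\in[0,1]^k$ satisfies*
$$\Delta(\boldsymbol u,U_k)\le\varepsilon\qquad\text{for every }P\in\mathcal P(s,K).$$
*It has one static and $L_s$ active attention blocks, with $O(k/s)$ heads and $D=d+O(k/s)$. These blocks do not depend on $K$ or $\varepsilon$. They are followed by at most $C(s,k)\log(K/\varepsilon)$ feed-forward blocks with width $O(k)$ and weights $O(1)$.*

For $k=1$, this uses at most $21/s$ examples. The final blocks can be replaced by one block of width polynomial in $K/\varepsilon$, which gives $L_s+1$ layers in total. The next theorem shows that the depth, the number of examples and the dependence on $\varepsilon$ all have the right order.

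**Theorem 3** (Lower Bounds). *There is a single law $P_s\in\mathcal P(s,6)$ under which (a) and (b) hold for every $N$.*

*(a) Suppose that a rational Transformer has $L$ active blocks and $3^Ls<1$. Then each output coordinate $u$ satisfies $\Delta(u,U_1)=1$, whatever the width and the number of other blocks.*

*(b) Let $\boldsymbol u\in\mathbb R^k$ be any locally Lipschitz function of the examples. If $m\le N$ and $ms<k$, then*
$$\Delta\big((\mathcal D_{N-m},\boldsymbol u),(\mathcal D_{N-m},U_k)\big)=1.$$
*In particular, $\Delta(\boldsymbol u,U_k)=1$ if $N<k/s$.*

*(c) Let $u=f(z_1,\dots,z_N)$, where $f$ is $\Lambda$-Lipschitz for the maximum norm and $\Lambda\ge1$. If $\Delta(u,U_1)\le\varepsilon$ throughout $\mathcal P(s,2)$, then $4(4\Lambda)^s\ge(2\varepsilon)^{-1/N}$.*

By (c), a fixed attention stack must be followed by $\Omega(\log(1/\varepsilon))$ feed-forward blocks if their norms are bounded. The construction also has a purely geometric consequence.

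**Corollary 1** (An Expanding Polynomial with Few Variables). *There is an explicit integer polynomial $F$, in $n\le21/s$ variables and of degree at most $3/s$, such that $F(A_1\times\dots\times A_n)$ has positive Lebesgue measure for all Borel sets $A_i\subset\mathbb R$ of Hausdorff dimension at least $s$. No locally Lipschitz function of fewer than $1/s$ variables has this property.*

### 3.2. Numbers Independent of the Training Data

A stochastic optimizer needs randomness that is independent of its training set. Theorem 3(b) says that at least $k/s$ examples must be held out to obtain $k$ such numbers. Any larger number is enough.

**Theorem 4** (The Optimal Rate). *Let $ms>k$ and $N\ge m+(2km+5)3^{L_s}$. For all $K$ and $\varepsilon$, there is a rational Transformer with $L_s+1$ active blocks such that*
$$\Delta\big((\mathcal D_{N-m},\boldsymbol u),(\mathcal D_{N-m},U_k)\big)\le\varepsilon\qquad\text{for every }P\in\mathcal P(s,K).$$
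*With the same number of active blocks, $\Delta(\boldsymbol u,U_k)\le\varepsilon$ can be achieved from $k/s+O_s(k^{2/3})$ examples in total.*

### 3.3. The Roles of Order and Softmax

Hataya & Imaizumi (2024) observed that their random number changes with the order of the prompt. This dependence can be removed.

**Theorem 5** (Order-invariant Generation). *Let $N=(2k+5)3^{L_s}$. The accuracy guarantee of Theorem 2 is attained by a rational Transformer with $L_s+2$ attention blocks that does not read the positions and whose output is invariant under permutations of the examples.*

The depth hierarchy is a property of ReLU attention. In a softmax block, the weights $\sigma(\cdot)/N$ are replaced by the softmax of the scores over $i$.

**Theorem 6** (Softmax Attention). *For every $s$ there is an $N$ with the following property. For all $K$ and $\varepsilon$, a rational softmax Transformer with one static and one active attention block achieves $\Delta(u,U_1)\le\varepsilon$ throughout $\mathcal P(s,K)$.*

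Together with Theorem 3(a), this separates two softmax blocks from any fixed number of rational ReLU attention blocks of arbitrary width.

## 4. In-context *Stochastic* Gradient Descent

Let $\Phi$ be computed by a finite circuit of rational constants, additions, multiplications and ReLUs. Consider
$$\boldsymbol w_0=\boldsymbol 0,\qquad \boldsymbol w_t=\Phi(\boldsymbol w_{t-1},\boldsymbol x_{i_t},y_{i_t}),$$
where $i_1,i_2,\dots$ are uniform on $\{1,\dots,n\}$, mutually independent, and independent of the data.

This includes SGD for the square and Huber losses with rational hyperparameters. Momentum and minibatches are included by storing buffers in $\boldsymbol w$. For other losses and for Adam, $\Phi$ can be a ReLU approximation of the update, as in Hataya & Imaizumi (2024). We apply one Transformer repeatedly, as in Giannou et al. (2023).

**Theorem 7** (SGD for Infinitely Many Steps). *Let $m=\lfloor1/s\rfloor+1$, $n\ge(2m+5)3^{L_s}$ and $N=n+m$. For all $K$ and $\varepsilon$, there are rational Transformers $\mathrm{TF}_0$ and $\mathrm{TF}_1$ such that the outputs $\hat{\boldsymbol w}_t$ of $\mathrm{TF}_1^{\,t}\circ\mathrm{TF}_0$ satisfy*
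$$\Delta\Big(\big(\mathcal D_n,(\hat{\boldsymbol w}_t)_{t\ge0}\big),\big(\mathcal D_n,(\boldsymbol w_t)_{t\ge0}\big)\Big)\le\varepsilon\qquad\text{for every }P\in\mathcal P(s,K).$$
*The numbers of blocks and heads in $\mathrm{TF}_1$ depend only on $\Phi$.*

**Remark 1.** Every almost-sure property of the stochastic algorithm, including asymptotic convergence, therefore holds for the Transformer with probability at least $1-\varepsilon$. No pseudo-random generator or sampling assumption is needed.

## 5. Proof Outline

Full proofs are in the appendix.

**Proof outline of Theorem 2.** Applying Theorem 1 at all scales shows that four seed variables can merge two others into one whose dimension is almost the sum of theirs. This holds conditionally on the seed, so one seed serves arbitrarily many pairs. Such reuse is familiar from seeded extractors (Nisan & Zuckerman, 1996).

Two merges turn $3n+10$ variables into $n$ variables of almost three times the dimension. The map is cubic, so one attention block computes it. In the last round, we add a product with slight Fourier decay to a variable of dimension almost one. The sum has a density, which folding makes nearly uniform.

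**Proof outline of Theorem 3.** With $L$ active blocks, the output is piecewise polynomial of degree at most $3^L$. We choose data that lie very close to a lattice at infinitely many scales, and count the possible outputs. Part (c) follows by polynomial extrapolation.

**Proof outline of Theorems 4–7.** For Theorem 4, the training examples generate a random matrix that projects the held-out examples. For Theorem 5, ranks replace positions. For Theorem 6, the exponential converts long sums into long products. For Theorem 7, each iteration reads one base-$n$ digit of a uniform number.

## 6. Conclusion and Discussion

The dimension of the data determines the cost of true randomness in context. Each example supplies $s$ of a uniform real number, and each ReLU attention block can concentrate this randomness by a factor of three.

The results concern expressivity in exact arithmetic, but they also have a meaning at finite resolution. The generator of Theorem 2 is Lipschitz. If its inputs are rounded to $b$ bits, the leading $b-O(1)$ output bits remain within $3\varepsilon$ of uniform, with the same weights for every $b$. Below the threshold, the proof of Theorem 3 shows that the leading $b$ bits take at most $2^{(3^Ls+o(1))b}$ values along a sequence $b\to\infty$.

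We have not settled the endpoint $3^Ls=1$ or the best constant between $1$ and $21$. The constant $C(s,k)$ is not explicit, because the constants in Theorem 1 are not. We also do not know whether Theorem 3(a) holds for arbitrary real weights.

## A. A Polynomial Extractor

**Definition 2** (Extractor). A continuous map $F:[-1,1]^n\to\mathbb R^k$ is an *extractor for the exponents $(h_1,\dots,h_n)$* if there is a constant $C$ such that
$$\Delta\big(\mathrm{fold}(\Lambda F(X_1,\dots,X_n)),U_k\big)\le\varepsilon$$
for all $K$ and $\varepsilon$, all $\Lambda\ge(K/\varepsilon)^C$, and all independent $X_i$ with laws in $\mathcal F(h_i,K)$.

The $X_i$ need not have the same law. Since $K/\varepsilon\ge4$, constant factors can be absorbed into the exponent $C$. Below, $C$ may change from line to line and never depends on $K$, $\varepsilon$ or the laws.

### A.1. Merging with a Shared Seed

For a seed $S=(a_1,a_2,b_1,b_2)\in[-1,1]^4$, define
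$$M_S(a,b)=\tfrac14\big((b_1-b_2)a+(a_1-a_2)b\big).$$
This maps $[-1,1]^2$ into $[-1,1]$.

**Lemma 1.** *Let $\alpha,\beta\in(0,1]$ and $0<h<\min\{\alpha+\beta,1\}$. Let $a_1,a_2,a$ have laws in $\mathcal F(\alpha,K)$ and $b_1,b_2,b$ have laws in $\mathcal F(\beta,K)$, all six being independent. With probability at least $1-\varepsilon$ over $S$, the conditional law $\lambda_S$ of $M_S(a,b)$ is within total variation $\varepsilon$ of a member of $\mathcal F(h,(K/\varepsilon)^C)$, where $C=C(\alpha,\beta,h)$.*

*Proof.* Fix $t$ with $h<t<\min\{\alpha+\beta,1\}$, and take $\eta,\delta_0$ from Theorem 1. The law of $(a,b)$ is $(\alpha+\beta,K^2)$-Frostman. Let $j_0$ be the least positive integer such that
$$2^{-j_0}\le\delta_0,\qquad K^2\le2^{j_0\eta},\qquad \sum_{j\ge j_0}2^{-j\eta}\le\varepsilon,\qquad 5\cdot2^{j_0h}<2^{j_0t}.$$
Then $2^{j_0}\le(K/\varepsilon)^C$. With probability at least $1-\varepsilon$, the seed avoids the exceptional sets of Theorem 1 at all scales $2^{-j}$, $j\ge j_0$. Fix such a seed.

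Let $H_j$ be the union of the dyadic intervals of length $2^{-j}$ whose $\lambda_S$-mass exceeds $2^{-jh}$. There are at most $2^{jh}$ such intervals. Hence the dilate $4H_j$ can be covered by at most $5\cdot2^{jh}<2^{jt}$ balls of radius $2^{-j}$. Theorem 1, applied to $G=M_S^{-1}(H_j)$, forces $\lambda_S(H_j)<2^{-j\eta}$.

Condition $\lambda_S$ on the complement of $\bigcup_{j\ge j_0}H_j$. This changes it by at most $\varepsilon$. Afterwards, each dyadic interval of length $2^{-j}$, $j\ge j_0$, has mass at most $2\cdot2^{-jh}$.

A ball of radius $r\in(2^{-j-1},2^{-j}]$ meets at most three of these intervals, so its mass is at most $12r^h$. For $r>2^{-j_0}$, the mass is at most $1\le2^{j_0}r^h$. ∎

A *merge step* acts on a list of variables with assigned exponents, as follows:

- It removes four variables with exponents $(\alpha,\alpha,\beta,\beta)$ and uses them as the seed $S$.
- It replaces some disjoint pairs $(a,b)$ of other variables, with exponents $(\alpha,\beta)$, by $M_S(a,b)$. The results receive a fixed exponent $h<\min\{\alpha+\beta,1\}$.
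- It keeps all remaining variables.

**Lemma 2.** *If $T$ is a merge step and $F$ is an extractor for its output exponents, then $F\circ T$ is an extractor for its input exponents.*

*Proof.* Suppose that $T$ merges $r$ pairs, and put $\varepsilon'=\varepsilon/(2r+1)$. Given $S$, the outputs of $T$ are independent, because they depend on disjoint sets of inputs.

Apply Lemma 1 to each pair. Except for seeds of total probability $r\varepsilon'$, the joint conditional law of the outputs is within $r\varepsilon'$ of a product of Frostman laws with the assigned exponents and constant $K'=(K/\varepsilon')^C$. We take $C\ge1$, so this also covers the retained variables.

On that product, $F$ has error at most $\varepsilon'$ whenever $\Lambda\ge(K'/\varepsilon')^{C'}$, where $C'$ is the constant of $F$. Averaging over $S$ bounds the error by $(2r+1)\varepsilon'=\varepsilon$. The required $\Lambda$ is polynomial in $K/\varepsilon$. ∎

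### A.2. From Dimension to Uniformity

Let $z,z'$ be independent with law $\mu\in\mathcal F(h,K)$, where $h\le1$. Summing over dyadic annuli gives, for all $x\in\mathbb R$ and $R>0$,
$$\mathbb E(1+R|z-x|)^{-2}\le CKR^{-h}.\tag{1}$$
Consequently,
$$\int_{|\xi|\le R}|\hat\mu|^2\le e^\pi\int|\hat\mu(\xi)|^2e^{-\pi\xi^2/R^2}d\xi=e^\pi R\,\mathbb Ee^{-\pi R^2(z-z')^2}\le CKR^{1-h}.\tag{2}$$

The next lemma is a form of Poincaré's method of arbitrary functions (see Engel, 1992).

**Lemma 3.** *Let $Y\in[-B,B]^k$ have law $\lambda$, let $0<\gamma\le1$, and suppose that $E=\int|\hat\lambda(\xi)|^2(1+|\xi|)^\gamma d\xi<\infty$. For $\Lambda\ge1$,*
$$\Delta(\mathrm{fold}(\Lambda Y),U_k)\le C(k,B)\,E^{1/2}\Lambda^{-\gamma/2}.$$

*Proof.* By Plancherel's theorem, $\lambda$ has a density $f\in L^2$ with $\|f(\cdot+v)-f\|_2^2\le CE|v|^\gamma$. The support is bounded, so Cauchy–Schwarz gives $\|f(\cdot+v)-f\|_1\le CE^{1/2}|v|^{\gamma/2}$ for $|v|_\infty\le2$.

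Let $\bar f$ be obtained by averaging $f$ on each cube of the grid $(2/\Lambda)\mathbb Z^k$. Then
$$\|f-\bar f\|_1\le2^k\sup_{|v|_\infty\le2/\Lambda}\|f(\cdot+v)-f\|_1\le CE^{1/2}\Lambda^{-\gamma/2}.$$
The map $\mathrm{fold}(\Lambda\,\cdot)$ sends the uniform law on each grid cube to the law of $U_k$. It therefore does the same to $\bar f$. ∎

**Lemma 4.** *Let $\alpha,\beta\in(0,1]$ and $\tau=(\alpha+\beta-1)/2>0$. Then $(c,a,b)\mapsto c+ab$ is an extractor for $(1-\tau,\alpha,\beta)$.*

*Proof.* We first recall the classical decay estimate for $ab$ (see Bourgain, 2010). Let $\mu$ be the law of $a$. Fix a smooth, compactly supported $\psi$ that equals one on $[-1,1]$. Since $\hat\mu=\hat\mu*\hat\psi$, Cauchy–Schwarz gives $|\hat\mu|^2\le C\,|\hat\mu|^2*|\hat\psi|$. The Fourier transform of the law of $ab$ is $\varphi(\xi)=\mathbb E\hat\mu(\xi b)$, so
$$|\varphi(\xi)|^2\le C\int|\hat\mu(\omega)|^2\,\mathbb E(1+|\xi b-\omega|)^{-2}\,d\omega.$$

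Let $|\xi|\ge1$. By (1), the expectation is at most $CK|\xi|^{-\beta}$. For $|\omega|>2|\xi|$, it is at most $4\omega^{-2}$. Thus (2) gives
$$|\varphi(\xi)|^2\le CK^2|\xi|^{1-\alpha-\beta}+C|\xi|^{-1}\le CK^2|\xi|^{-2\tau}.$$

Let $\lambda$ be the law of $c+ab$. Applying (2) to the law of $c$, we get, for $R\ge1$,
$$\int_{R\le|\xi|\le2R}|\hat\lambda|^2\le CK^2R^{-2\tau}\cdot KR^{\tau}=CK^3R^{-\tau}.$$
Summing over dyadic $R$ shows that Lemma 3 applies with $\gamma=\tau/2$ and $E\le CK^3$. ∎

### A.3. The Construction

**Proposition 1.** *For $L,k\ge1$, there is a homogeneous polynomial map $F_L$ into $\mathbb R^k$, with rational coefficients, degree $3^L$ and $n_L=(2k+5)3^L-5$ variables, that is an extractor for $(s,\dots,s)$ whenever $3^Ls>1$. It maps $[-1,1]^{n_L}$ into $[-2,2]^k$. It is a composition of $L$ maps, each of whose coordinates is a sum of at most six products of three linear forms.*

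*Proof.* Put $h=\min\{s,1/2\}$ and assign exponent $h$ to all inputs. The maps below do not depend on the choice of exponents.

*The case $L=1$.* Here $h>1/3$, so we can choose $\alpha\in(1-h,2h)$. Put $\tau=(\alpha+h-1)/2$. Start with $n_1=6k+10$ variables.

1. Use four variables as a seed and merge $2k+2$ pairs to exponent $\alpha$. This leaves $2k+2$ variables of exponent $\alpha$ and $2k+2$ of exponent $h$.
2. Use two variables of each kind as a seed and merge $k$ mixed pairs to exponent $1-\tau$. This is allowed because $\alpha+h>1$.
3. There remain $k$ triples $(c_i,a_i,b_i)$ with exponents $(1-\tau,\alpha,h)$. Output $c_i+a_ib_i$ for $i\le k$.

The third map is an extractor by Lemma 4, applied with error $\varepsilon/k$ to each independent triple. Two applications of Lemma 2 show that $F_1$ is an extractor.

*The case $L\ge2$.* Choose $h'$ with $3^{1-L}<h'<\min\{3h,1\}$. Then choose $\alpha\in(0,2h)$ with $\alpha+h>h'$. Write $n=n_{L-1}$, and start with $3n+10=n_L$ variables.

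1. Use four variables as a seed and merge $n+2$ pairs to exponent $\alpha$. This leaves $n+2$ variables of each of the exponents $\alpha$ and $h$.
2. Use two variables of each kind as a seed and merge the remaining $n$ mixed pairs to exponent $h'$.
3. Apply $F_{L-1}$.

Since $3^{L-1}h'>1$, induction and Lemma 2 show that $F_L$ is an extractor.

In both cases, a variable merged in Step 1 is a sum of two products of two linear forms. So is the difference of two such variables, because they share their seed. A variable merged in Step 2 is therefore a sum of four products of three linear forms. The term $a_ib_i$ adds two more. ∎

## B. Proofs of the Theorems

A *register* is a coordinate that has the same value in every token. We use three elementary operations.

**Copying.** For integers $i$ and $a$,
$$\mathbb 1_{i=a}=\sigma(i-a+1)-2\sigma(i-a)+\sigma(i-a-1).$$
Three static heads, with values $Nz_i$, $-2Nz_i$ and $Nz_i$, therefore copy $z_a$ into a register.

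**Multiplying.** Let $\ell_1,\ell_2,\ell_3$ be linear forms in the registers, which include the constant $1$. Two heads with scores $\pm\ell_1\ell_2$ and values $\pm\ell_3$ add $\ell_1\ell_2\ell_3$ to a register.

**Overwriting.** Since $t=\sigma(t)-\sigma(-t)$, a feed-forward block can apply any linear map to the registers. In particular, it can erase them.

### Proof of Theorem 2

Let $L=L_s$. One static block copies $z_1,\dots,z_{n_L}$ into registers. Each of the $L$ cubic maps in Proposition 1 takes one attention block, which writes into fresh registers. The total number of heads and registers is $O(\sum_{j\le L}n_j)=O(k/s)$.

Let $\Lambda=2^j$ be the least power of two that is at least the bound $(K/\varepsilon)^C$ of Definition 2. On $[0,1]$, the tent map is
$$T(y)=\mathrm{fold}(2y)=y+\sigma(y)-4\sigma(y-\tfrac12).$$
It is computed by one feed-forward block (cf. Telgarsky, 2016). Since $T(\mathrm{fold}(y))=\mathrm{fold}(2y)$, we have
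$$\mathrm{fold}(\Lambda y)=T^{j+2}\big((y+2)/4\big)\qquad\text{for }y\in[-2,2].$$
Thus $j+3$ feed-forward blocks produce $\mathrm{fold}(\Lambda F_L)$, and Proposition 1 gives the error bound. Alternatively, $\mathrm{fold}(\Lambda\,\cdot)$ has $O(\Lambda)$ linear pieces on $[-2,2]$, so one block of width $O(k\Lambda)$ computes it. ∎

### Proof of Theorem 3

The hard distribution is of the type introduced by Erdős & Volkmann (1966); see also Example 1.13 of Orponen, de Saxcé & Shmerkin (2023).

Set $q_0=0$. Choose integers $p_j>jq_{j-1}$ so large that
$$q_j:=\lfloor(p_j-q_{j-1})/s\rfloor>p_j.$$
Then $q_j/p_j\to1/s$. Let $J=\mathbb N\cap\bigcup_j(q_{j-1},p_j]$. Let $z=\sum_{\ell\in J}\omega_\ell2^{-\ell}$, where the $\omega_\ell$ are independent fair bits, and let $A$ be its compact support. Define $P_s$ by $\boldsymbol x=(z,0,\dots,0)$ and $y=0$.

We claim that $|J\cap[1,\ell]|\ge s\ell$ for every $\ell$. For $p_j\le\ell\le q_j$, the count is at least $p_j-q_{j-1}\ge sq_j$. At all other indices, the count increases by one. This proves the claim.

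Hence dyadic intervals of length $2^{-\ell}$ have mass at most $2^{-s\ell}$, which gives $P_s\in\mathcal P(s,6)$. Moreover, for every $j$,
$$A\subset\big(2^{-p_j}\mathbb Z\cap[0,1)\big)+[0,2^{-q_j}].\tag{3}$$

*(a)* There is a finite set of rational polynomials of degree at most $3^L$ such that, at each $(z_1,\dots,z_N)$, the output equals one of them (cf. Lai et al., 2024). This follows by induction over the blocks. A ReLU returns either its argument or zero. An active block multiplies three existing quantities. A static block has constant scores, which are rational as one sees by evaluating them at $z=0$. Thus only active blocks increase the degree, and they at most triple it.

Let $g$ be one of these polynomials, and let $Q$ be a common denominator of its coefficients. It maps $(2^{-p_j}\mathbb Z)^N$ into $Q^{-1}2^{-3^Lp_j}\mathbb Z$. It is also bounded and Lipschitz on $[0,1]^N$. By (3), the set $g(A^N)$ is covered by $O(2^{3^Lp_j})$ intervals of length $O(2^{-q_j})$, with constants independent of $j$.

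Their total length tends to zero because $3^L<1/s$. The output therefore lies in a fixed Lebesgue-null set.

*(b)* Fix the first $N-m$ examples. By (3), the set $A^m$ is covered by $2^{mp_j}$ cubes of side $2^{-q_j}$. Its image under a locally Lipschitz map into $\mathbb R^k$ has measure $O(2^{mp_j-kq_j})$, which tends to zero.

The set of attainable pairs $(\mathcal D_{N-m},\boldsymbol u)$ is thus compact with null sections. It has probability one under the first law. By Fubini's theorem, it has probability zero under the second.

*(c)* Put $r=1/(2\Lambda)$ and
$$\mu_\theta=(1-\theta)\,\mathrm{Unif}[-1,1]+\theta\,\mathrm{Unif}[0,r].$$
Then $\mu_\theta\in\mathcal F(s,2)$ for $0\le\theta\le\theta_0:=(r/2)^s$. The set $f([0,r]^N)$ lies in an interval $I$ of length at most $1/2$. Consider
$$g(\theta)=\mu_\theta^{\otimes N}(f\in I)-\Pr(U_1\in I).$$
This is a polynomial of degree at most $N$, with $|g|\le\varepsilon$ on $[0,\theta_0]$ and $g(1)\ge1/2$. Chebyshev's extremal inequality gives $|g(1)|\le\varepsilon(4/\theta_0)^N$. Rearranging proves the claim. ∎

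### Proof of Corollary 1

Take $F_{L_s}$ with $k=1$, and choose $s'<s$ with $3^{L_s}s'>1$. By Frostman's lemma, each $A_i$ carries a compactly supported $s'$-Frostman probability measure. By homogeneity, we may rescale so that all the supports lie in $[-1,1]$.

If the image of the product of the supports were null, each of its folded dilates would be null. This contradicts Proposition 1. Clearing denominators gives the integer polynomial.

For the last assertion, use the set $A$ from the proof of Theorem 3. It has dimension at least $s$, and part (b) of that proof shows that the image of $A^n$ is null when $ns<1$. ∎

### Proof of Theorem 4

Let $Z$ be the vector of the last $m$ values $z_i$. For a $k\times m$ matrix $\Theta$, let $\lambda_\Theta$ be the law of $\Theta Z$, and put
$$e(\Theta)=\Delta(\mathrm{fold}(\Lambda\Theta Z),U_k).$$

We use the averaging argument of Kaufman (1968). Let $\Theta$ be uniform on $[0,1]^{k\times m}$. Its density is at most a constant times that of a standard Gaussian matrix $\Gamma$. With $Z'$ an independent copy of $Z$, applying (1) in each coordinate gives
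$$\mathbb E|\hat\lambda_\Theta(\xi)|^2\le C\,\mathbb E|\hat\lambda_\Gamma(\xi)|^2=C\,\mathbb Ee^{-2\pi^2|\xi|^2|Z-Z'|^2}\le CK^m(1+|\xi|)^{-ms}.$$
Take $\gamma=\min\{1,(ms-k)/2\}$. The right-hand side is integrable against $(1+|\xi|)^\gamma$ on $\mathbb R^k$. Lemma 3 and Jensen's inequality give $\mathbb Ee(\Theta)\le CK^{m/2}\Lambda^{-\gamma/2}$. Choose a power of two $\Lambda$ that makes this at most $\varepsilon/2$.

By Theorem 2, we can compute from $\mathcal D_{N-m}$ a matrix $\tilde\Theta$ with $\Delta(\tilde\Theta,\Theta)\le\varepsilon/2$. The static block also copies $Z$. One more active block computes $\tilde\Theta Z$, and feed-forward blocks compute $\boldsymbol u=\mathrm{fold}(\Lambda\tilde\Theta Z)$. Since $Z$ is independent of $\mathcal D_{N-m}$ and $0\le e\le1$, the distance in the theorem equals
$$\mathbb Ee(\tilde\Theta)\le\mathbb Ee(\Theta)+\varepsilon/2\le\varepsilon.$$

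For the last assertion, put $k_0=\lceil k^{1/3}\rceil$, $m_0=\lfloor k_0/s\rfloor+1$ and $r=\lceil k/k_0\rceil$. Generate one $k_0\times m_0$ matrix and apply it to $r$ disjoint groups of $m_0$ further examples, with accuracy $\varepsilon/r$ for each group. The outputs are independent given the matrix, so the total error is at most $\varepsilon$. Keep the first $k$ coordinates. The number of examples is
$$rm_0+(2k_0m_0+5)3^{L_s}=k/s+O_s(k^{2/3}).\qquad∎$$

### Proof of Theorem 5

Fix a small rational $\delta>0$. One block with two heads makes
$$r_j=1+\sum_i\mathrm{clip}\big((z_j-z_i)/\delta\big)$$
available at token $j$. Run the construction of Theorem 2 with $r_j$ in place of the position $j$, with Frostman constant $K/\delta^2$ and accuracy $\varepsilon/2$. The copying block writes the same symmetric sums into all tokens. The output is therefore permutation invariant on every input.

Partition $[-1,1]$ into at most $3/\delta$ cells using a grid of mesh $\delta$. With probability at least
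$$1-3N\delta-N^2K(2\delta)^s,$$
each $z_i$ lies in a cell of mass at least $\delta^2$, and no two lie in equal or adjacent cells. Choose $\delta$ so that this probability is at least $1-\varepsilon/2$.

Condition on any such assignment of examples to cells. The $r_j$ are then the exact ranks, and the assignment determines them. The sorted values are conditionally independent, with laws in $\mathcal F(s,K/\delta^2)$. Proposition 1 allows different laws, so the conditional error is at most $\varepsilon/2$. ∎

### Proof of Theorem 6

We use Bourgain's theorem in the following form, which is Theorem 1.1 of Orponen, de Saxcé & Shmerkin (2023) applied with exponent $s/2$. There are $n$ and $\tau>0$, depending only on $s$, such that a product of $n$ i.i.d. variables with law in $\mathcal F(s,K')$ has Fourier transform bounded by $C(s,K')|\xi|^{-\tau}$.

Choose an integer $m>2/\tau$ and put $N=mn+1$. Feed-forward blocks at token $i$ compute
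$$\sigma(z_i+1-2|i-a|)=(z_i+1)\mathbb 1_{i=a}\qquad(a\le N).$$
A head with zero scores then copies all the values $z_a+1$ into registers.

Split the first $mn$ indices into $m$ groups of size $n$. By the same gating, with $2n$ in place of $2$, token $j\le m$ computes the sum $\zeta_j$ of $z_a+1$ over group $j$. The other tokens compute $\zeta_j=0$. A softmax head with scores $-\zeta_i$ and values $\mathbb 1_{i=N}$ returns
$$Y=\Big(N-m+\sum_{j\le m}e^{-\zeta_j}\Big)^{-1}.$$

The variables $e^{-\zeta_j}$ are independent. Each is a product of $n$ i.i.d. variables with law in $\mathcal F(s,e^2K)$. Since $m\tau>2$, their sum has a $C^1$ density supported in $[0,m]$, with $C^1$ norm bounded in terms of $s$ and $K$.

By a change of variables, $Y$ also has a compactly supported $C^1$ density with such a bound. Lemma 3 with $\gamma=1$ completes the proof. ∎

### Proof of Theorem 7

By Theorem 4, $\mathrm{TF}_0$ can generate a register $u$ with
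$$\Delta\big((\mathcal D_n,u),(\mathcal D_n,U_1)\big)\le\varepsilon/4.$$
It also initializes registers $\boldsymbol w=\boldsymbol 0$ and $g=g_0:=\lceil4/\varepsilon\rceil$. Write $u_0$ for this initial value of $u$.

The first block of $\mathrm{TF}_1$ uses the weights
$$\chi_i=\mathrm{clip}\big(g(nu-i+1)\big)-\mathrm{clip}\big(g(nu-i)\big).$$
Each of the four ReLU arguments is a valid score: $nu-i$ is linear in token $i$, and $g$ is a coordinate of the receiving token. Four heads therefore write $\sum_i\chi_i(\boldsymbol x_i,y_i,i)$ into scratch registers $(\bar{\boldsymbol x},\bar y,\bar\imath)$.

The remaining blocks evaluate $\Phi$ gate by gate, perform the updates
$$\boldsymbol w\leftarrow\Phi(\boldsymbol w,\bar{\boldsymbol x},\bar y),\qquad u\leftarrow nu-\bar\imath+1,\qquad g\leftarrow2g,$$
and erase the scratch registers.

Let $\{\cdot\}$ denote the fractional part. If $u\in[0,1)$ and $\{nu\}\ge1/g$, then $\chi_i=\mathbb 1_{i=\lfloor nu\rfloor+1}$, and the new value of $u$ is $\{nu\}$. Define
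$$G=\big\{v\in[0,1):\{n^tv\}\ge2^{1-t}/g_0\text{ for all }t\ge1\big\}.$$
Let $\Psi(\mathcal D_n,v)$ be the exact trajectory in which $i_t-1$ is the $t$-th base-$n$ digit of $v$. By induction on $t$, the Transformer produces $\Psi(\mathcal D_n,u_0)$ whenever $u_0\in G$.

Each $\{n^tU_1\}$ is uniform, so $\Pr(U_1\notin G)\le2/g_0\le\varepsilon/2$. Hence $\Pr(u_0\notin G)\le3\varepsilon/4$.

The digits of $U_1$ are independent and uniform, so $(\mathcal D_n,\Psi(\mathcal D_n,U_1))$ has the target law. Replacing $U_1$ by $u_0$ changes this law by at most $\varepsilon/4$. The total error is at most $\varepsilon$. ∎
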